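# Weighting versus subsampling for learning with real and surrogate data

Claude

*Autonomous unpublished manuscript*

## Abstract

A small sample from a target distribution is often supplemented with a large sample from a cheaper, biased source. Jain, Montanari and Sasoglu identified the weight given to these surrogate data in empirical risk minimization (ERM) as the key to using them. An unweighted learner can also limit the influence of the surrogate source, by taking fewer samples from it. We determine, in Gaussian models, how much optimal weighting can gain over optimal subsampling. We find that:

(i) In the sequence model with equal noise levels, the gain in test error is at most a factor $25/16$, up to a rounding term, for every target, shift and convex regularizer. The constant is sharp. It has a closed-form extension to noisier surrogates, and it persists in the worst-case sense for any number of sources.

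(ii) Under covariate shift, the weight can improve the scaling exponent of ridge estimators, but *only if the exponent it achieves is below $2/3$*. We find the largest possible improvement, and also the exact tradeoff curve for least squares in finite dimension.

(iii) In high-dimensional regression without covariate shift, the largest gain grows like the ratio of the shift to the noise level.

## 1 Introduction and overview

### 1.1 Motivation and formulation

Suppose we have $n$ samples $z_i$ from the distribution on which a model will be tested, and $m$ samples $z_i^s$ from a cheaper source. Jain, Montanari and Sasoglu [JMS24] call these real and surrogate data, and combine them by minimizing

$$
\frac{1-\alpha}{n}\sum_{i=1}^n\ell(\theta;z_i)+\frac{\alpha}{m}\sum_{i=1}^m\ell(\theta;z_i^s)+\lambda\,\Omega(\theta). \tag{1}
$$

One of their three main conclusions is that the benefit of surrogate data depends on tuning $\alpha$. They compare with the unweighted choice $\alpha=m/(n+m)$, which pools all the data and inherits the bias of the surrogate source as $m$ grows.

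There is a second way to control this bias. We can keep $n'\le n$ real and $k\le m$ surrogate samples, and give all of them the same weight. We call this *subsampling*. (Repeating samples is a form of weighting and is not allowed.) Subsampling requires no change to the training procedure, and only $k$ surrogate samples have to be acquired. Its cost is a larger variance. The size of this cost is the true value of the weight in (1).

We compare three expected excess test errors, each with optimally tuned regularization:

- $R_{\sf or}(n)$, for training on the real data alone;
- $R_{\sf w}(n,m)$, for (1) with the best $\alpha\in[0,1]$;
- $R_{\sf u}(n,m)$, for unweighted ERM with the best $n'\le n$ and $k\le m$.

When $m=\infty$, the surrogate average in (1) is replaced by its expectation, and $k$ is any finite integer. Throughout, $\theta_*$ and $\theta_*^s$ are the parameters of the two sources, $\Delta=\theta^s_*-\theta_*$, and $D=\|\Delta\|^2$.

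### 1.2 Summary of results

**The weight is worth at most $25/16$ in the sequence model.** For equal noise levels, $m\ge n$ and any convex regularizer,

$$
\sqrt{R_{\sf u}}\le \tfrac54\sqrt{R_{\sf w}}+\|\Delta\|/n .
$$

This is a lower bound on the error of every weighted estimator. Up to the last term, no weight reduces the test error by more than 36% relative to subsampling (Section 3.1).

**Under covariate shift, the weight can change the exponent.** Suppose surrogate data are unlimited, and $R_{\sf or}$, $R_{\sf w}$, $R_{\sf u}$ decay in $n$ with exponents $\beta$, $\beta_{\sf w}$, $\beta_{\sf u}$. Then $\beta_{\sf u}\ge\Phi(\beta,\beta_{\sf w})$, where

$$
\frac1{\Phi(\beta,\beta_{\sf w})}=\frac{1-\gamma}{\beta}+\frac{\gamma}{\beta_{\sf w}},\qquad
\gamma=\begin{cases}1/2, & \beta_{\sf w}\le 1/2,\\[2pt] \dfrac{\beta_{\sf w}}{2(1-\beta_{\sf w})}, & 1/2\le\beta_{\sf w}\le 2/3,\\[6pt] 1, & \beta_{\sf w}\ge 2/3.\end{cases} \tag{2}
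$$

Power-law examples give equality for all $0<\beta<\beta_{\sf w}<1$ (Section 3.2). For least squares in finite dimension, we find the exact worst case of $R_{\sf u}/R_{\sf or}$ given $R_{\sf w}/R_{\sf or}$ (Section 3.3).

**With random designs, the weight matters at low noise.** In isotropic ridge regression with noise level $\sigma$ and $m=\infty$, the largest value of $R_{\sf u}/R_{\sf w}$ in high dimension is of order $1+\|\Delta\|/\sigma$ (Section 3.4).

### 1.3 Related work

Weighted ERM with two sources was analyzed through uniform convergence in [BBC+10], and through precise risk formulas in [JMS24, LH24]. Exact asymptotics for unweighted pooling appear in [YZW+25, SBS24]. The failure of pooling all the data is well documented; see for instance [HK24]. Huang and Wang [HW26] choose the size and the weight of a synthetic sample jointly, in order to obtain valid confidence intervals.

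The closest work on exponents is by Wu, Chen, Misiakiewicz and Mondelli [WCMM26]. They show that mixing sources with different power-law spectra can beat the rate of either source. Their sources share one regression function, and unweighted ridge regression attains the improved rate. Our extremal examples use the same kind of spectra with one biased coordinate added, and this bias is what makes the weight matter.

Subsampling has been compared with other corrections in different settings. It is minimax rate-optimal in certain imbalanced classification problems [CHH23], and it can behave better than reweighting under stochastic gradient descent [AYZ21]. Samworth [Sam12] computed the asymptotic advantage of weighted over unweighted nearest neighbors for smooth distributions, and [AL16] optimizes such weights for a given design. We are not aware of an earlier sharp bound on the advantage of optimal weighting over optimal subsampling of a biased source.

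## 2 Subsampling, Gaussian mean estimation, the constant 25/16

Consider the toy example of [JMS24], with $z_i\sim{\sf N}(\theta_*,I_d)$, $z^s_i\sim{\sf N}(\theta^s_*,I_d)$, square loss and no regularizer. Let $m=\infty$ and $v=d/n$.

Weight $\alpha$ gives risk $\alpha^2D+(1-\alpha)^2v$. Pooling the real data with $k$ surrogate samples gives risk $a^2D+(1-a)v$, where $a=k/(n+k)$. Discarding real samples does not help. Treating $a$ as continuous and writing $x=v/D$, we get

$$
\frac{R_{\sf u}}{R_{\sf w}}=\begin{cases}(1+x)(1-x/4), & x\le 2,\\ 1+1/x, & x\ge 2.\end{cases}
$$

The maximum is $25/16$, at $x=3/2$. There $R_{\sf w}=2v/5$, while $R_{\sf u}=5v/8$ is attained by $k=3n$.

This constant has a geometric explanation. Describe an average of the data by its surrogate fraction $a$ and its noise level $s$, measured in units of $n^{-1/2}$. Weighting traces the segment $a+s=1$, and subsampling traces the parabola $a+s^2=1$. On the parabola, $a+s\le 5/4$. Thus every weighted average, dilated about $\theta_*$ by some $t\le5/4$, has the law of an unweighted one.

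Now suppose the average is passed through a convex regularizer. If $\lambda$ is also multiplied by $t$, the dilation increases the estimation error by at most the factor $t$. This is why the constant of the toy example holds in general.

## 3 Theoretical results

### 3.1 Gaussian sequence model

We observe

$$
y_i=\theta_*+\sigma g_i,\quad i\le n,\qquad\qquad y_i^s=\theta_*^s+\sigma_s g_i^s,\quad i\le m,
$$

where the $g_i,g_i^s$ are i.i.d. centered Gaussian vectors in $\mathbb R^d$ with any covariance. The loss is $\|y-\theta\|^2$ and the test error is $\|\hat\theta-\theta_*\|^2$.

The regularizer $\Omega:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is any closed proper convex function, and $\lambda>0$ is tuned. This covers ridge, Lasso, nuclear norm and total variation penalties, and all convex constraints. Write $\hat\theta^{\sf w}(\alpha,\lambda)$ and $\hat\theta^{\sf u}(n',k,\lambda)$ for the weighted and unweighted estimators. The proofs for this section are in Appendix A.

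**Theorem 1.** *Let $n\le m<\infty$ and $\kappa:=\sigma_s/\sigma\ge1$, and define*

$$
t_*:=1+\frac{\kappa^2}{2(1+\kappa)} .
$$

*In particular, $t_*=5/4$ when $\sigma_s=\sigma$.*

*(a) For every $\alpha\in[0,1]$ there are $n'\le n$, $k\le m$ and $t\in(0,t_*]$, depending only on $(n,m,\alpha,\kappa)$, with the following property. For all $\theta_*,\theta_*^s,\Omega,\lambda$, the two estimators can be coupled so that, almost surely,*

$$
\|\hat\theta^{\sf u}(n',k,t\lambda)-\theta_*\|\le t_*\,\|\hat\theta^{\sf w}(\alpha,\lambda)-\theta_*\|+\frac{\|\Delta\|}{n}.
$$

*Consequently, $\sqrt{R_{\sf u}}\le t_*\sqrt{R_{\sf w}}+\|\Delta\|/n$.*

*(b) For every $\kappa\ge 1$ and $\varepsilon>0$, there are $d$, $\Omega$ and $u\in\mathbb R^d$ such that the following holds with identity noise covariance, $\theta_*=0$ and $\Delta=\sigma u/\sqrt n$. For all $n$ and all sufficiently large $m/n$, we have $R_{\sf u}\ge(t_*^2-\varepsilon)R_{\sf w}$.*

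The term $\|\Delta\|/n$ comes from rounding sample sizes to integers. In part (b) it is $O(n^{-3/2})$, while $\sqrt{R_{\sf u}}$ is of order $n^{-1/2}$. Hence $t_*$ is the optimal constant for every $\kappa\ge1$.

**Remark 3.1.** The infinite-dimensional ridge estimator and the white-noise Sobolev estimator of [JMS24, Sections 3.1 and 3.2] act coordinatewise in a fixed basis. Since $(n',k,t)$ does not depend on $d$, the risk bound extends to them by letting $d\to\infty$.

The constant does not grow if we allow many sources, or a separate weight for every sample. Suppose that $y_i=\theta_*+\Delta_i+\sigma g_i$ for $i\le M$. All we know about the shifts is that $\Delta_i\in r_i\mathcal D$, where $\mathcal D$ is a convex set containing $0$ and $0\le r_1\le\dots\le r_M$. Real samples have $r_i=0$.

For a probability vector $w$, let $\overline R(w,\lambda)$ be the risk at $\theta_*$ of the minimizer of $\sum_iw_i\|y_i-\theta\|^2+\lambda\Omega(\theta)$, maximized over the shifts.

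**Theorem 2.** *Let $n_{\rm eff}=1/\sum_iw_i^2\ge2$, $N=\lfloor16\,n_{\rm eff}/25\rfloor$ and $t=\sqrt{n_{\rm eff}/N}$. Let $w^{N}$ be uniform on the first $N$ samples. Then, for all $\theta_*,\Omega,\lambda$,*

$$
\overline R(w^{N},t\lambda)\le\frac{25}{16}\Big(1+\frac1N\Big)\,\overline R(w,\lambda).
$$

The example of Section 2 shows that $25/16$ cannot be lowered.

**Remark 3.2.** Take $d=1$, $\Omega=0$ and $\mathcal D=[-1,1]$, and let $r_i$ be the distance from the $i$-th design point to a query point. Theorem 2 then compares plain and weighted nearest neighbor regression over 1-Lipschitz functions, for every design in every metric space.

### 3.2 Non-parametric rates under covariate shift

We next let the two sources measure different directions with different precision. A real and a surrogate sample are now the sequences

$$
y_j=\theta_{*,j}+g_j,\qquad y^s_j=\sqrt{\rho_j}\,\theta^s_{*,j}+g^s_j,\qquad j=0,1,2,\dots, \tag{3}
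$$

with independent standard Gaussian noise. Here $\rho_j>0$ plays the role of the ratio between the surrogate and real covariate variances in direction $j$.

We use least squares with a penalty $\sum_j\omega_j\theta_j^2$. In each of $R_{\sf or}$, $R_{\sf w}$ and $R_{\sf u}$, the whole sequence $\omega_j\in[0,\infty]$ is tuned. The test error is $\|\hat\theta-\theta_*\|^2$. We assume that $\theta_*\in\ell^2$ and $\sum_j\rho_j\Delta_j^2<\infty$. The latter says that $\theta_*$ has finite excess risk on the surrogate distribution.

The next result is proved in Appendix B.

**Theorem 3.** *Let $0<\beta<\beta_{\sf w}<1$, and let $\Phi=\Phi(\beta,\beta_{\sf w})$ be given by (2).*

*(a) If $R_{\sf or}(n)\le n^{-\beta+o(1)}$ and $R_{\sf w}(n,\infty)\le n^{-\beta_{\sf w}+o(1)}$, then $R_{\sf u}(n,\infty)\le n^{-\Phi+o(1)}$.*

*(b) There exist $\theta_*$, $\theta^s_*$ and $(\rho_j)$, independent of $n$ and with $D=1$, such that*

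$$
R_{\sf or}(n)=n^{-\beta+o(1)},\qquad R_{\sf w}(n,\infty)=n^{-\beta_{\sf w}+o(1)},\qquad R_{\sf u}(n,\infty)=n^{-\Phi+o(1)} .
$$

Let $n_{\sf or},n_{\sf w},n_{\sf u}$ be the numbers of real samples needed to reach a given error. At the level of exponents, the theorem says that $n_{\sf u}\le n_{\sf or}^{1-\gamma}n_{\sf w}^{\gamma}$. Subsampling therefore never needs more than the geometric mean of the other two sample sizes. When $\beta_{\sf w}\ge2/3$ it matches weighting, however small $\beta$ is. Below this threshold there can be a polynomial gap. For example, $(\beta,\beta_{\sf u},\beta_{\sf w})=(1/3,\,2/5,\,1/2)$ occurs.

**Remark 3.3.** The gap in (b) is not an artifact of ridge penalties. Appendix B.3 gives a class of problems on which weighted ridge has exponent $\beta_{\sf w}$ uniformly. On the same class, unweighted ERM has worst-case exponent at most $\Phi$ with any regularizer, convex or not.

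**Remark 3.4.** For fixed $D>0$, the scaling law proposed in [JMS24] predicts $R_{\sf w}/R_{\sf or}\to1$. Part (b) shows that under covariate shift this prediction can be off by a power of $n$. The non-parametric theorems of [JMS24] involve no covariate shift, so they are not contradicted.

### 3.3 Low-dimensional least squares

Now take model (3) with $d$ coordinates and no regularizer, so that $R_{\sf or}=d/n$. This covers any regression in which each real sample has a fixed design block $X$ and each surrogate sample has a fixed design block $X_s$, both of full column rank. A change of variables reduces prediction under $X$ to (3), with $\rho_j$ the eigenvalues of $(X^{\sf T}X)^{-1}X_s^{\sf T}X_s$.

Define

$$
c(K):=\max_{0\le u\le1}\Big\{\frac{u}{u+K(1-u)}-K^2u^2\Big\},\qquad f(x):=1\wedge\inf_{K\ge1}\big\{K^2x+c(K)\big\}.
$$

**Theorem 4.** *(a) For all $n$, all $m\le\infty$ and all parameters,*

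$$
\frac{R_{\sf u}}{R_{\sf or}}\le\Big(1+\frac{\max_j\rho_j}{n}\Big)\,f\Big(\frac{R_{\sf w}}{R_{\sf or}}\Big).
$$

*(b) For all $x\in(0,1]$ and $\varepsilon>0$, there are $d$, $(\rho_j)$ and $\Delta_0\in\mathbb R^d$ such that, for every $n$, with $\Delta=\Delta_0/\sqrt n$ and $m=\infty$,*

$$
R_{\sf w}\le(x+\varepsilon)R_{\sf or},\qquad R_{\sf u}\ge(f(x)-\varepsilon)R_{\sf or}.
$$

*(c) We have $f(x)=1\wedge(x+1/4)$ for $x\ge3/8$, and $f(x)\sim3(x/4)^{2/3}$ as $x\to0$.*

The proof is in Appendix C. For large $n$, the weight thus saves at most $R_{\sf or}/4$ relative to subsampling. Weighting can remove up to a quarter of the real-only error while subsampling removes essentially none of it. If weighting divides the error by a large factor $F$, subsampling divides it by at least a constant times $F^{2/3}$.

### 3.4 High-dimensional linear regression

Finally, consider the model of [JMS24, Section 3.4] with equal noise levels. Both sources have covariates $x\sim{\sf N}(0,I_d)$. The responses are $\langle x,\theta_*\rangle$ or $\langle x,\theta^s_*\rangle$, plus ${\sf N}(0,\sigma^2)$ noise. We use ridge regression with a tuned $\lambda>0$.

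There is no covariate shift here. However, with a random design the shift $\Delta$ acts as additional noise on a finite subsample.

**Theorem 5.** *Let $m=\infty$ and $S=D/\sigma^2>0$.*

*(a) For all $n,d,\theta_*,\theta_*^s$, we have $R_{\sf u}\le\big(1+\sqrt{1+S}+2S/d\big)R_{\sf w}$.*

*(b) Fix $D$ and $\sigma$. Let $n=d\to\infty$, with $\theta_*\perp\Delta$ and $\|\theta_*\|\to\infty$. Then $\liminf R_{\sf u}/R_{\sf w}\ge\sqrt S/2$.*

The proof is in Appendix D.

## 4 Discussion

In the sequence model with equal noise levels, the large advantage of weighting over naive pooling comes mostly from choosing the mixing proportion. Subsampling can make that choice too, and what remains is a factor of at most $25/16$. We have identified three ways in which the weight becomes worth more: noisier surrogate data, covariate shift, and random designs at low noise.

Several cases remain open. Theorem 3 assumes unlimited surrogate data, and its first part covers only quadratic penalties that are diagonal in the basis of the covariate shift. Theorem 5 also assumes $m=\infty$, and for large $S$ its two bounds differ by a factor of two. All our results concern square loss, Gaussian noise and oracle tuning. We have not tested whether the same constants describe trained neural networks.

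## A Gaussian sequence model: Proofs for Section 3.1

### A.1 Two lemmas

Let $P_\lambda(y)=\arg\min_\theta\{\|\theta-y\|^2+\lambda\Omega(\theta)\}$. This is a proximal map, so it is 1-Lipschitz. The first lemma is a form of the classical monotonicity of resolvents and Yosida approximations [Bre73].

**Lemma A.1.** *For all $v\in\mathbb R^d$ and $\lambda,t>0$,*

$$
\|P_{t\lambda}(\theta_*+tv)-\theta_*\|\le(1\vee t)\,\|P_\lambda(\theta_*+v)-\theta_*\|.
$$

*Proof.* Let $F(h)=\frac\lambda2\Omega(\theta_*+h)-\langle v,h\rangle$ and $h_t=P_{t\lambda}(\theta_*+tv)-\theta_*$. Then $h_t$ minimizes $\frac12\|h\|^2+tF(h)$, so $-h_t/t\in\partial F(h_t)$. Monotonicity of $\partial F$ gives $\langle h_1-h_t/t,\,h_t-h_1\rangle\ge0$. By Cauchy–Schwarz, this implies

$$
(\|h_t\|-\|h_1\|)(\|h_t\|-t\|h_1\|)\le0,
$$

which proves the claim. ∎

**Lemma A.2.** *Let $\psi(a)=\sqrt{(1-a)^2+\kappa^2a(1-a)}$. On $[0,1]$ we have $a+\psi(a)\le t_*$, with equality at $a_*=(2+\kappa)/(2+2\kappa)$.*

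*Proof.* Expanding both sides verifies that $(t_*-a)^2-\psi(a)^2=\kappa^2(a-a_*)^2$. Also $t_*-a>0$. ∎

### A.2 Proof of Theorem 1

Let $g$ be distributed as $g_1$. The weighted estimator has the law of $P_\lambda(\theta_*+\alpha\Delta+sg)$. The unweighted estimator with parameter $\lambda'$ has the law of $P_{\lambda'}(\theta_*+a\Delta+s'g)$. Here

$$
s^2=\frac{\sigma^2(1-\alpha)^2}{n}+\frac{\sigma_s^2\alpha^2}{m},\qquad a=\frac{k}{n'+k},\qquad s'=\frac{\sqrt{\sigma^2n'+\sigma_s^2k}}{n'+k}.
$$

For $n'\ge1$ we also have $s'=\sigma\psi(a)/\sqrt{n'}$.

*Proof of claim (a).* Use the same $g$ for both estimators, and set $t=s'/s$. Then

$$
a\Delta+s'g=t(\alpha\Delta+sg)+(a-t\alpha)\Delta .
$$

By Lemma A.1 and the Lipschitz property, it suffices to choose $(n',k)$ so that $t\le t_*$ and $|a-t\alpha|\le1/n$. The risk bound then follows from Minkowski's inequality. For $\alpha=0$, take $(n',k)=(n,0)$.

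*Case $0<\alpha\le m/(n+m)$.* Take $n'=n$, so that $a/s'=q(k):=k/\sqrt{\sigma^2n+\sigma_s^2k}$. The ratio $\alpha/s$ increases with $\alpha$ and equals $q(m)$ at $\alpha=m/(n+m)$. Hence the smallest integer $k$ with $q(k)\ge\alpha/s$ satisfies $1\le k\le m$. For this $k$,

$$
0\le a-t\alpha=s'\big(q(k)-\alpha/s\big)\le s'\big(q(k)-q(k-1)\big)\le\frac1{n+k}.
$$

The last step uses $q(k-1)\ge(k-1)/\sqrt{\sigma^2n+\sigma_s^2k}$.

Since $s\ge\sigma(1-\alpha)/\sqrt n$, we have $t(1-\alpha)\le\psi(a)$. Therefore

$$
t=t\alpha+t(1-\alpha)\le a+\psi(a)\le t_* .
$$

*Case $\alpha>m/(n+m)$.* Write $\alpha=m/(m+nz)$ with $z\in[0,1)$. Then $s=\sqrt{\sigma^2nz^2+\sigma_s^2m}/(m+nz)$. Take $k=m$ and $n'=\lceil nz^2\rceil$.

Because $\sigma_s\ge\sigma$, the expression for $s'$ is decreasing in $n'$. Using $m\ge n$, we get

$$
t\le\frac{m+nz}{m+nz^2}\le\frac{1+z}{1+z^2}\le\frac{1+\sqrt2}{2}<\frac54\le t_* .
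$$

Moreover,

$$
\frac{t\alpha}{a}=\Big(\frac{\sigma^2n'+\sigma_s^2m}{\sigma^2nz^2+\sigma_s^2m}\Big)^{1/2}\in\Big[1,\,1+\frac1{2m}\Big],
$$

so $|a-t\alpha|\le1/n$.

*Proof of claim (b).* Let $\Omega$ be the convex indicator of $\mathbb R\times\mathbb R_+^{d-1}$, and let $u=(M,-L,\dots,-L)$. Measure lengths in units of $\sigma/\sqrt n$. An average with surrogate fraction $a$ and noise level $s$ then leads to risk

$$
a^2M^2+s^2+(d-1)s^2\,G(aL/s).
$$

Here $G(x)=\mathbb E(Z-x)_+^2$ with $Z\sim{\sf N}(0,1)$. The function $G$ is decreasing, and $\log G(x)\sim-x^2/2$ as $x\to\infty$.

Fix $a_0\in(0,a_*)$. The ratio $a/\psi(a)$ is increasing, so $q_0:=a_0/\psi(a_0)$ is less than $q_*:=a_*/\psi(a_*)$. Take $d-1=\lceil\exp(q_0q_*L^2/2)\rceil$. As $L\to\infty$,

$$
(d-1)G(q_*L)\to0,\qquad (d-1)G(q_0L)\to\infty .
$$

For the weighted estimator, choose $\alpha=a_*/t_*$. By Lemma A.2, $\alpha/(1-\alpha)=q_*$. Also $s\to1-\alpha$ as $m/n\to\infty$. Hence, for large $L$ and then large $m/n$, we have $R_{\sf w}\le\alpha^2M^2+1$.

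Every unweighted choice has $s\ge\psi(a)$. If $a\le a_0$, its risk is at least $(1-a_0)^2(d-1)G(q_0L)$, which exceeds $M^2$ for large $L$. If $a>a_0$, its risk is at least $a_0^2M^2$. Thus

$$
R_{\sf u}\ge\frac{a_0^2M^2}{\alpha^2M^2+1}\,R_{\sf w}.
$$

Taking $M$ large and $a_0$ close to $a_*$ proves the claim. ∎

### A.3 Proof of Theorem 2

We have $N\le n_{\rm eff}\le M$ and $25/16\le t^2\le(25/16)(1+1/N)$. For $0\le j<N$, set $x=\sqrt{j/N}$. By Cauchy–Schwarz, $\sum_{i\le j}w_i\le\sqrt{j/n_{\rm eff}}=x/t$. Hence

$$
t\sum_{i>j}w_i\ge\frac54-x\ge1-x^2=\sum_{i>j}w_i^N .
$$

The inequality between the outer terms is trivial for $j\ge N$. Multiply it by $r_{j+1}-r_j\ge0$, with $r_0=0$, and sum over $j$. This gives

$$
\sum_iw_i^Nr_i\le t\sum_iw_ir_i .
$$

By convexity, the possible values of $\sum_iw_i\Delta_i$ form the set $(\sum_iw_ir_i)\mathcal D$, and likewise for $w^N$. Since $0\in\mathcal D$, every bias possible under $w^N$ equals $tb$ for some bias $b$ possible under $w$. The two noise levels are $\sigma/\sqrt N$ and $\sigma/\sqrt{n_{\rm eff}}$, and their ratio is also $t$. Lemma A.1 now gives $\overline R(w^N,t\lambda)\le t^2\,\overline R(w,\lambda)$. ∎

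## B Non-parametric rates: Proofs for Section 3.2

For $\alpha<1$, divide the objective by $1-\alpha$ and absorb this factor into $\omega$. Set $\tau=\alpha/(1-\alpha)$ and $a_j=\tau\rho_j+\omega_j$. The bias and variance of coordinate $j$ are

$$
b_j=\frac{\tau\rho_j\Delta_j-\omega_j\theta_{*,j}}{1+a_j},\qquad v_j=\frac{1/n+\tau^2\rho_j/m}{(1+a_j)^2}. \tag{4}
$$

If $\omega_j=\infty$, then $b_j=-\theta_{*,j}$ and $v_j=0$.

Weighting with $m=\infty$ has $v_j=n^{-1}(1+a_j)^{-2}$. Pooling $n$ real and $k=\tau n$ surrogate samples has the same bias, and $v_j\le n^{-1}(1+a_j)^{-1}$.

Excluding $\alpha=1$ does not change $R_{\sf w}$. Indeed, we may set $\omega_j=\infty$ outside a finite set at arbitrarily small cost, and the risk is then continuous in $\alpha$.

### B.1 Proof of Theorem 3(a)

The idea is to add up the weights and penalties that are good for weighted ERM at a geometric sequence of accuracies.

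Since $\Phi$ is continuous, we may lower both exponents slightly and assume that $R_{\sf or}(n)<n^{-\beta}$ and $R_{\sf w}(n,\infty)<n^{-\beta_{\sf w}}$ for large $n$. Given a large $n$, set

$$
\varepsilon=n^{-\Phi},\qquad d_0=\varepsilon^{1-1/\beta},\qquad d_1=\varepsilon^{1-1/\beta_{\sf w}},\qquad L=\lceil\log_2d_0\rceil .
$$

By (2), $d_0^{1-\gamma}d_1^\gamma=\varepsilon n$.

*The coordinates to keep.* Let $N=\lceil\varepsilon^{-1/\beta}\rceil$ and $I=\{j:\theta_{*,j}^2\ge1/N\}$. We have

$$
\frac12\sum_j\Big(\theta_{*,j}^2\wedge\frac1N\Big)\le\sum_j\frac{\theta_{*,j}^2}{1+N\theta_{*,j}^2}=R_{\sf or}(N)\le\varepsilon .
$$

Therefore $|I|\le4d_0$ and $\sum_{j\notin I}\theta_{*,j}^2\le2\varepsilon$.

*The estimator.* For $0\le l\le L$, apply the assumption on $R_{\sf w}$ at sample size $\lceil(4^{-l}\varepsilon)^{-1/\beta_{\sf w}}\rceil$. This gives parameters $(\tau^{(l)},\omega^{(l)})$ with

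$$
\|b^{(l)}\|\le2^{-l}\sqrt\varepsilon,\qquad\sum_j\big(1+a_j^{(l)}\big)^{-2}\le2d_1\,2^{lq},\qquad q:=\frac{2(1-\beta_{\sf w})}{\beta_{\sf w}}. \tag{5}
$$

Define $\tau=\tau'+\sum_l2^l\tau^{(l)}$, where $\tau'\in[0,1/n)$ makes $k=\tau n$ an integer. Set $\omega_j=\sum_l2^l\omega_j^{(l)}$ for $j\in I$, and $\omega_j=\infty$ otherwise. We pool the $n$ real samples with $k$ surrogate samples and use this penalty. Note that $a_j\ge2^la_j^{(l)}$ for every $l$, and that $a_j\ge\tau'\rho_j$.

*Bias.* The numerator of $b_j$ in (4) is linear in $(\tau,\omega_j)$. Hence, for $j\in I$,

$$
|b_j|\le\sum_l2^l|b_j^{(l)}|+\frac{\tau'\rho_j|\Delta_j|}{1+\tau'\rho_j}\le\sum_l2^l|b_j^{(l)}|+\sqrt{\rho_j/n}\,|\Delta_j| .
$$

This also holds if some $\omega_j^{(l)}$ is infinite, since then $b_j=b^{(l)}_j$. Adding the coordinates outside $I$ gives

$$
\|b\|\le(L+3)\sqrt\varepsilon+O(n^{-1/2}).
$$

*Variance.* Let $M_l=\#\{j\in I:a_j\le2^l\}$. Every $j$ counted here has $a_j^{(l)}\le1$ and $a_j^{(0)}\le2^l$. Applying (5) at level $l$ and at level $0$ gives

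$$
M_l\le8d_1\,2^{l(q\wedge2)}\le8d_1\,2^{l/\gamma}.
$$

We also have $M_l\le4d_0$. The geometric mean of these two bounds, with exponents $\gamma$ and $1-\gamma$, gives $M_l\le8\cdot2^l\varepsilon n$. Consequently

$$
\sum_jv_j\le\frac1n\sum_{j\in I}\frac1{1+a_j}\le\frac1n\Big(\sum_{l=0}^L2^{1-l}M_l+2^{-L}|I|\Big)\le16(L+1)\varepsilon+\frac4n .
$$

Since $L=O(\log n)$ and $1/n\le\varepsilon$, the total risk is $O(n^{-\Phi}\log^2n)$. ∎

### B.2 Proof of Theorem 3(b)

Define $r>0$ by $1/\beta=1+1/(2r)$, and let $\mu>r$. Take

$$
\theta_{*,0}=1,\quad\theta^s_{*,0}=0,\quad\rho_0=1;\qquad\theta_{*,j}=\theta_{*,j}^s=j^{-r-1/2},\quad\rho_j=j^{\mu}\quad(j\ge1).
$$

Then $R_{\sf or}(n)\asymp\sum_j(\theta_{*,j}^2\wedge n^{-1})\asymp n^{-\beta}$.

We treat the two methods together, with $p=2$ for weighting and $p=1$ for subsampling. Set

$$
e_p=\max\{r/\mu,\;1-p(\mu-r)\}\in(0,1),\qquad J=n^{1/(2r+e_p)}.
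$$

We claim that the optimal risk lies between $cJ^{-2r}$ and $CJ^{-2r}\log n$, for constants $c,C>0$.

*Upper bound.* Take $\omega_j=0$ for $j\le J$ and $\omega_j=\infty$ otherwise. Choose $\tau\in[J^{-r},2J^{-r}]$ with $\tau n$ an integer. The squared bias is $O(J^{-2r})$. The variance is at most

$$
\frac1n\Big(1+\sum_{1\le j\le J}\min\{1,(J^{-r}j^\mu)^{-p}\}\Big).
$$

On $[1,J]$, the function $x\mapsto x\min\{1,(J^{-r}x^\mu)^{-p}\}$ is largest at $J^{r/\mu}$ or at $J$, so it is at most $J^{e_p}$. The variance is thus $O(J^{e_p}\log n/n)=O(J^{-2r}\log n)$.

*Lower bound.* For subsampling, let $\tau=k/n'\in[0,\infty]$. For either method and any penalty, coordinate $0$ has bias at least $\tau/(1+\tau)$ in absolute value.

For $j\ge1$, the estimate is a multiple of an unbiased estimate whose variance is at least $n^{-1}(1+\tau j^\mu)^{-p}$. Optimizing this multiple shows that the total risk is at least

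$$
\Big(\frac{\tau}{1+\tau}\Big)^2+\frac12\sum_{j\ge1}\min\Big\{j^{-1-2r},\;\frac1{n(1+\tau j^\mu)^p}\Big\}. \tag{6}
$$

If $\tau\ge J^{-r}$, the first term is at least $J^{-2r}/4$. If $\tau<J^{-r}$, there are two cases.

- Suppose $e_p=r/\mu$. Every $j\le J^{e_p}$ has $\tau j^\mu\le1$ and $j^{1+2r}\le n$. Its minimum in (6) is therefore at least $1/(4n)$.
- Suppose $e_p=1-p(\mu-r)$. Every $j\le J$ has $1+\tau j^\mu\le2J^{\mu-r}$. Its minimum in (6) is therefore at least $J^{-1-2r}/4$.

In both cases (6) is at least $J^{-2r}/16$, which proves the claim.

*The exponents.* We have shown that

$$
\frac1{\beta_{\sf w}}=1+\frac{e_2}{2r},\qquad\frac1{\beta_{\sf u}}=1+\frac{e_1}{2r}.
$$

As $\mu$ ranges over $(r,\infty)$, $\beta_{\sf w}$ takes every value in $(\beta,1)$. Also, $e_p=r/\mu$ exactly when $p\mu\ge1$. This leaves three cases.

- If $\mu<1/2$, then $e_2>2r$, so $\beta_{\sf w}<1/2$. Moreover $e_1=(1+e_2)/2$, which is (2) with $\gamma=1/2$.
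- If $1/2\le\mu\le1$, then $1/\beta_{\sf w}=1+1/(2\mu)$, so $\gamma=\mu$. Moreover $1/\beta_{\sf u}=3/2+(1-\mu)/(2r)=(1-\mu)/\beta+\mu/\beta_{\sf w}$.
- If $\mu>1$, then $\beta_{\sf u}=\beta_{\sf w}>2/3$.

In each case $\beta_{\sf u}=\Phi$. ∎

### B.3 Arbitrary regularizers

Enlarge the example by allowing $\theta_{*,j}=\theta^s_{*,j}=\pm j^{-r-1/2}$ for $j\ge1$, and any $\theta_{*,0},\theta^s_{*,0}\in[-1,1]$. The upper bound for weighting holds uniformly on this class.

With any regularizer, unweighted ERM depends on the data only through the linear term of its objective. The coordinates of this term are independent, with laws

$$
{\sf N}\big(n'\theta_{*,j}+k\rho_j\theta^s_{*,j},\;n'+k\rho_j\big).
$$

Choose the signs independently and uniformly, and let $(\theta_{*,0},\theta^s_{*,0})=\pm(k,-n')/(n'+k)$ with another uniform sign. The two values of this pair give the same law, so coordinate $0$ has Bayes risk $(\tau/(1+\tau))^2$. By the two-point bound for a Gaussian mean, coordinate $j\ge1$ has Bayes risk at least $c\min\{j^{-1-2r},(n'+k\rho_j)^{-1}\}$. The worst-case risk is therefore at least a constant times (6) with $p=1$. This proves Remark 3.3.

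## C Low-dimensional least squares: Proofs for Section 3.3

*Proof of claim (a).* By continuity, it suffices to compare with a finite $\tau$. Let $B(\tau)$ and $V(\tau)$ be the total squared bias and variance in (4), with $\omega=0$. The function $B$ is increasing, and $B(K\tau)\le K^2B(\tau)$ for $K\ge1$. Fix $K\ge1$ and keep all the real samples.

If $K\tau n\ge m$, take $k=m$. The squared bias is at most $K^2B(\tau)$. The variance is $\sum_j(n+m\rho_j)^{-1}$. This is at most $V(\tau)$, because Cauchy–Schwarz gives

$$
(1+\tau\rho)^2\le(1/n+\tau^2\rho/m)(n+m\rho).
$$

Otherwise, take $k=\lfloor K\tau n\rfloor$. The squared bias is again at most $K^2B(\tau)$. With $u_j=1/(1+\tau\rho_j)$,

$$
\frac{1}{n+k\rho_j}\le\frac{1+\rho_j/n}{n}\cdot\frac{u_j}{u_j+K(1-u_j)}\le\frac{1+\rho_j/n}{n}\big(K^2u_j^2+c(K)\big).
$$

Also $\sum_ju_j^2/n\le V(\tau)$. In both cases, therefore,

$$
R_{\sf u}\le\Big(1+\frac{\max_j\rho_j}{n}\Big)\Big(K^2\big(B(\tau)+V(\tau)\big)+c(K)R_{\sf or}\Big).
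$$

Optimize over $\tau$ and $K$, and combine with $R_{\sf u}\le R_{\sf or}$.

*Proof of claim (b).* Fix $A>0$, $A'\ge0$ and a small $\eta>0$. Use the following coordinates:

- $d-2$ coordinates with $\rho_j=1$ and $\Delta_j=0$;
- one with $\rho_j=\eta$ and $\Delta_j^2=Ad/(n\eta^2)$;
- one with $\rho_j=1/\eta$ and $\Delta_j^2=A'd/n$.

For any $\tau_0>0$,

$$
\frac{R_{\sf w}}{R_{\sf or}}\le A\tau_0^2+A'+\frac1{(1+\tau_0)^2}+\frac2d .
$$

On the other hand,

$$
\frac{R_{\sf u}}{R_{\sf or}}\ge\inf_{\tau\ge0}\Big\{\frac{A\tau^2}{(1+\eta\tau)^2}+\frac{A'\tau^2}{(\tau+\eta)^2}+\frac{1-2/d}{1+\tau}\Big\}.
$$

Let $\eta\to0$ and $d\to\infty$. On $\tau\le\sqrt\eta$, the last term tends to $1$ uniformly. On $\tau>\sqrt\eta$, the middle term tends to $A'$ uniformly. The first term is increasing in $\tau$ and tends to $A\tau^2$ locally uniformly. Hence the lower limit of the infimum is at least

$$
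1\wedge\Big(A'+\min_{\tau\ge0}\Big\{A\tau^2+\frac1{1+\tau}\Big\}\Big). \tag{7}
$$

For $x\ge3/8$, take $A=1/8$, $A'=x-3/8$ and $\tau_0=1$. The weighted bound tends to $x$. The minimum in (7) is attained at $\tau=1$, so (7) equals $1\wedge(x+1/4)$. This is at least $f(x)$, because $c(1)=1/4$.

For $x<3/8$, take $A'=0$. The derivative of the function maximized in $c(K)$ has the sign of $1-2Ku(K-(K-1)u)^2$. The subtracted term is log-concave on $(0,1]$, vanishes at $0$, and equals $2K>1$ at $1$. So the maximizer $u_K\in(0,1)$ is unique, and hence continuous in $K$. Set

$$
\tau_0=\frac{1-u_K}{u_K},\qquad\tau_1=K\tau_0,\qquad A=\frac1{2\tau_1(1+\tau_1)^2},\qquad x_K=A\tau_0^2+u_K^2 .
$$

The weighted bound tends to $x_K$. The convex function in (7) is stationary at $\tau_1$, so its minimum is

$$
K^2A\tau_0^2+\frac{u_K}{u_K+K(1-u_K)}=K^2x_K+c(K)\ge f(x_K).
$$

This minimum is at most $1$, so $x_K\le K^{-2}$. Since $x_1=3/8$, continuity shows that $x_K$ takes every value in $(0,3/8]$.

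*Proof of claim (c).* Taking $u=1/2$ gives

$$
K^2x+c(K)\ge K^2(x-1/4)+\frac1{1+K},
$$

with equality at $K=1$. For $x\ge3/8$, the right side is increasing in $K\ge1$. This gives the first formula.

By convexity of the reciprocal, $u/K\le u/(u+K(1-u))\le u/K+u^2$. Thus, for $K>1$,

$$
\frac1{4K^4}\le c(K)\le\frac1{4K^2(K^2-1)} .
$$

The function $K^2x+1/(4K^4)$ has minimum $3(x/4)^{2/3}$, attained at $K^2=(2x)^{-1/3}$. This value of $K$ diverges as $x\to0$, which gives the second formula. ∎

## D High-dimensional regression: Proofs for Section 3.4

Let $W_n=\sum_{i\le n}x_ix_i^{\sf T}$. We use the following form of the Marchenko–Pastur theorem [MP67]. If $N/d\to\zeta\in[1,\infty)$, the spectral distribution of $W_N/d$ converges weakly, in probability, to a law $\pi_\zeta$ with no atom at $0$. This law satisfies

$$
\int w^{-1}\,{\rm d}\pi_\zeta=\frac1{\zeta-1}\in(0,\infty],\qquad\int\frac{{\rm d}\pi_1}{w+1/S}=\frac{\sqrt{1+4S}-1}{2}\le\sqrt S .
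$$

*Proof of claim (a).* For $m=\infty$, the weighted estimator is ridge regression on the real data, with some parameter $\mu\in(0,\infty]$, centered at $\theta_0=\alpha\theta_*^s/(\alpha+\lambda)$. Let $D_0=\|\theta_0-\theta_*\|^2$.

Ridge regression on $k\to\infty$ surrogate samples alone can approach any point of the segment $[0,\theta^s_*]$. Hence $R_{\sf u}\le D_0\wedge D$, and we may assume $R_{\sf u}>0$. Least squares on the real data has risk $\sigma^2d/(n-d-1)$ when $n>d+1$. So in all cases $(n-d-1)/d\le\sigma^2/R_{\sf u}$.

Set $\mu_0=d\sigma^2/D_0$ and $\nu=\mathbb E\,{\rm Tr}(W_n+\mu_0)^{-1}$. By rotation invariance and Cauchy–Schwarz, as in [Dic16], the weighted risk is

$$
\sigma^2\,\mathbb E\,{\rm Tr}\big[(W_n+\mu)^{-2}(W_n+\mu^2/\mu_0)\big]\ge\sigma^2\nu, \tag{8}
$$

with equality at $\mu=\mu_0$.

Introduce an independent covariate $x_{n+1}$, and let $Q=x_{n+1}^{\sf T}(W_n+\mu_0)^{-1}x_{n+1}$, so that $\mathbb EQ=\nu$. The Sherman–Morrison formula and Jensen's inequality give

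$$
d=\mu_0\,\mathbb E\,{\rm Tr}(W_{n+1}+\mu_0)^{-1}+(n+1)\,\mathbb E\frac{Q}{1+Q}\le\mu_0\nu+(n+1)\frac{\nu}{1+\nu}.
$$

Multiplying by $(1+\nu)/(d\nu)$ and rearranging,

$$
\frac1\nu\le\frac{\sigma^2(1+\nu)}{D_0}+\frac{n+1-d}{d}\le\frac{\sigma^2(2+\nu)}{R_{\sf u}}+\frac2d .
$$

Let $\Gamma=R_{\sf u}/(\sigma^2\nu)$. Since $R_{\sf u}\le\sigma^2S$, we obtain $\Gamma\le2+S/\Gamma+2S/d$. The number $\Gamma_0=1+\sqrt{1+S}$ solves $\Gamma_0=2+S/\Gamma_0$, so $\Gamma\le\Gamma_0+2S/d$. Together with (8), this proves the claim.

*Proof of claim (b).* Let $\lambda\to0$ and take $\mu=d/S$ in (8). This gives $\limsup R_{\sf w}\le\sigma^2\sqrt S$. It remains to show that $\liminf R_{\sf u}\ge D/2$.

For a subsample of size $N=n'+k$, let $W$ be the sum of $x_ix_i^{\sf T}$ over all its members, and let $W^s$ be the sum over its surrogate members. Write $\mu=N\lambda$ and $G=(W+\mu)^{-1}$. The estimation error is $-\mu G\theta_*+GW^s\Delta$ plus a centered noise term. By rotation invariance and $\theta_*\perp\Delta$, the risk is

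$$
\|\theta_*\|^2A+DB+\sigma^2\,\mathbb ET,
$$

where

$$
A=\frac{\mathbb E\|\mu G\|_F^2}{d},\qquad B=\frac{\mathbb E\|GW^s\|_F^2}{d},\qquad T={\rm Tr}(G^2W).
$$

Consider any sequence of choices with bounded risk. Pass to a subsequence along which $N/d\to\zeta\in[0,\infty]$ and $k/N\to a$. Since $\|\theta_*\|\to\infty$, we have $A\to0$. This has three consequences.

- We have $\zeta\ge1$, because $A\ge1-N/d$.
- We have $\mu/N\to0$, because $A\ge\mu^2/(\mu+N)^2$ by Jensen's inequality.
- We have $\mathbb E\|GW\|_F^2/d\to1$, because $GW=I-\mu G$.

The covariates are exchangeable, so we may average over which $k$ of them are surrogate. This gives

$$
B=\frac{k(k-1)}{N(N-1)}\,\frac{\mathbb E\|GW\|_F^2}{d}+\frac{kn'}{N(N-1)}\,\frac1d\,\mathbb E\sum_{i\le N}\|Gx_i\|^2\|x_i\|^2. \tag{9}
$$

If $\zeta=\infty$, then $a=1$, and the first term gives $\liminf B\ge1$.

Suppose now that $\zeta<\infty$, so that $\mu/d\to0$. For each fixed $\eta>0$,

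$$
T\ge\int\frac{w}{(w+\eta)^2}\,{\rm d}\pi_\zeta-o_P(1).
$$

As $\eta\downarrow0$, this integral increases to $1/(\zeta-1)$. Bounded risk therefore forces $\zeta>1$. We also have $\sum_i\|Gx_i\|^2=T$, and $\min_{i\le N}\|x_i\|^2/d\to1$ in probability. By (9) and Fatou's lemma,

$$
\liminf B\ge a^2+\frac{a(1-a)}{\zeta-1}.
$$

Finally, $n'\le d$ gives $(1-a)\zeta\le1$, and hence $a/(\zeta-1)\ge1/\zeta\ge1-a$. Therefore $\liminf B\ge a^2+(1-a)^2\ge1/2$. ∎
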